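\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Ball-Marsden-Slemrod obstruction for unbounded and nonlinear dissipative operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the Ball--Marsden--Slemrod obstruction to control operators that need not be bounded, continuous or linear. In a uniformly smooth Banach space, let the drift and finitely many control operators be quasi-m-dissipative. Then the states reached from a given point by mild solutions with nonnegative $L^1$ controls lie in a countable union of compact sets. Here a mild solution is one whose control terms are Bochner integrable. No relative boundedness or commutator condition is assumed. All skew-symmetric control operators in Hilbert spaces are covered, with controls of either sign. A second case of the theorem contains the known result for bounded operators in arbitrary Banach spaces.
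\end{abstract}

\section{INTRODUCTION}

\subsection{Control systems with dissipative operators}

Let $X$ be a real Banach space; complex spaces are regarded as real. Operators in $X$ may be nonlinear and multivalued. For $\omega\geq0$, an operator $A$ with domain $D(A)$ is \emph{$\omega$-m-dissipative} if, whenever $\lambda>0$ and $\lambda\omega<1$, the resolvent $J_\lambda=(I-\lambda A)^{-1}$ is a map from $X$ to $X$ with Lipschitz constant $(1-\lambda\omega)^{-1}$. It is \emph{quasi-m-dissipative} if this holds for some $\omega$, and \emph{m-dissipative} if it holds for $\omega=0$. Examples are the generators of linear $C^0$-semigroups with $\|e^{tA}\|\leq e^{\omega t}$ and, in Hilbert spaces, the negatives of maximal monotone operators.

We study the system
\begin{equation}\label{EQ_main}
\dot\psi(t)\in A\psi(t)+\sum_{j=1}^m u_j(t)B_j\psi(t),\qquad \psi(0)=\psi_0,
\end{equation}
where $\psi_0$ lies in $D:=\overline{D(A)}$ and $u_j\geq0$. A control of either sign acting through $B$ is obtained by listing both $B$ and $-B$. We write $\|u\|_{L^1}=\sum_j\int u_j$.

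\begin{assumption}\label{ASS}
The operator $A$ is $\omega$-m-dissipative, and one of the following holds.
\begin{enumerate}
\item[(a)] $X$ is uniformly smooth, and each $B_j$ is either quasi-m-dissipative or a locally Lipschitz map $X\to X$.
\item[(b)] The norm of $X$ is uniformly G\^ateaux differentiable, $D=X$, and each $B_j$ is a locally Lipschitz map $X\to X$.
\end{enumerate}
\end{assumption}

The two smoothness notions are recalled in Section~\ref{SEC_facts}. Hilbert spaces and $L^p$ spaces with $1<p<\infty$ are uniformly smooth.

\begin{definition}\label{DEF_mild}
Let $u$ be measurable on $[0,T]$. A continuous $\psi:[0,T]\to D$ is a \emph{mild solution} of (\ref{EQ_main}) if there are functions $b_j:[0,T]\to X$ such that
\begin{itemize}
\item $b_j(t)\in B_j\psi(t)$ for almost every $t$ with $u_j(t)>0$;
\item each $u_jb_j$ is Bochner integrable;
\item $\psi$ is the mild solution of $\dot\psi\in A\psi+f$, $\psi(0)=\psi_0$, with $f=\sum_ju_jb_j$ (see Proposition~\ref{PRO_benilan}).
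\end{itemize}
We call $\sum_j\int_0^T\|u_jb_j\|$ the \emph{length} of the solution.
\end{definition}

When $A$ generates a linear $C^0$-semigroup, the last condition is the usual formula
\begin{equation}\label{EQ_Duhamel}
\psi(t)=e^{tA}\psi_0+\int_0^te^{(t-s)A}f(s)\dd s .
\end{equation}

\begin{definition}
The \emph{attainable set} $\mathcal A(\psi_0)$ consists of the end points of all mild solutions of (\ref{EQ_main}) with $\|u\|_{L^1}<\infty$. For $Y\subset D$, the set $\mathcal A^{T,K,\Lambda}(Y)$ consists of the end points of the mild solutions that start in $Y$ and have duration at most $T$, length at most $\Lambda$, and $\|u\|_{L^1}\leq K$.
\end{definition}

The main result of this paper is the following.

\begin{thm}\label{THM_main}
Under Assumption~\ref{ASS}, for every $\psi_0$ in $D$, the set $\mathcal A(\psi_0)$ is contained in a countable union of compact subsets of $X$.
\end{thm}

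By Baire's theorem, $\mathcal A(\psi_0)$ then has empty interior if $X$ is infinite dimensional. For dissipative control operators there is a quantitative form, in terms of the Hausdorff measure of noncompactness $\chi$. We use the convention $0\cdot\infty=0$.

\begin{thm}\label{THM_quant}
Let $X$ be uniformly smooth, let $A$ be $\omega$-m-dissipative and let each $B_j$ be $L$-m-dissipative. For every bounded $Y\subset D$ and all finite $T,K,\Lambda$,
\[
\chi\big(\mathcal A^{T,K,\Lambda}(Y)\big)\leq e^{\omega T+LK}\chi(Y).
\]
The value $T=\infty$ is allowed if $\omega=0$ and all uncontrolled orbits are relatively compact. The value $K=\infty$ is allowed if $L=0$ and $0$ is in the range of each $B_j$.
\end{thm}

For linear drifts we obtain two consequences.

\begin{corollary}\label{COR_Hilbert}
Let $X$ be a Hilbert space and let $A$ generate a linear $C^0$-semigroup with $\|e^{tA}\|\leq e^{\omega t}$. Let $B_1,\dots,B_m$ be skew-symmetric linear operators with arbitrary domains, and fix $\psi_0\in X$. Consider all solutions of (\ref{EQ_Duhamel}) with $f=\sum_ju_jB_j\psi$, where the $u_j$ are real and measurable and each $u_jB_j\psi$ is Bochner integrable. Their values lie in a countable union of compact sets.
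\end{corollary}

\begin{corollary}\label{COR_Banach}
Let $X$ be any Banach space, let $A$ generate any linear $C^0$-semigroup, and let $B_1,\dots,B_m:X\to X$ be locally Lipschitz. Fix $\psi_0\in X$. The values of all solutions of (\ref{EQ_Duhamel}) with $f=\sum_ju_jB_j\psi$ and real $L^1$ controls lie in a countable union of compact sets.
\end{corollary}

Corollary~\ref{COR_Hilbert} applies to $i\partial_t\psi=H\psi+u(t)W\psi$ in $L^2$, for every self-adjoint $H$ and every real measurable potential $W$. It covers all solutions with $uW\psi\in L^1_tL^2_x$.

Theorem~\ref{THM_main} also applies to discontinuous control operators, as in the wave equation with controlled dry friction
\[
\partial_t^2w-\Delta w+u(t)\operatorname{Sign}(\partial_tw)\ni0,\qquad u\geq0,
\]
posed in $H^1_0\times L^2$ on a bounded domain. Here the control operator is minus the subdifferential of $(w,v)\mapsto\|v\|_{L^1}$. Its range is bounded, so the length is finite for every $u\in L^1$.

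We do not address the existence of mild solutions for unbounded $B_j$. Solutions whose control terms are not Bochner integrable are outside the scope of Theorem~\ref{THM_main}, although Corollary~\ref{COR_rough} reaches some of them by density.

\subsection{The Ball--Marsden--Slemrod obstruction}

The obstruction was found by Ball, Marsden and Slemrod \cite{bms} for $L^r$ controls with $r>1$. Boussa\"id, Caponigro and Chambrion settled the case $r=1$.

\begin{thm}[\cite{bcc19}]\label{THM_BCC}
If $A$ generates a linear $C^0$-semigroup on a Banach space and $B$ is linear and bounded, then the states reached from $\psi_0$ by $\dot\psi=A\psi+uB\psi$ with $u\in L^1_{loc}$ lie in a countable union of compact sets.
\end{thm}

Chambrion and Thomann \cite{ct} added a Lipschitz nonlinearity to the drift. Dirr \cite{dirr} allowed control operators that are Lipschitz on bounded sets and have linear growth. Corollary~\ref{COR_Banach} contains these abstract obstructions. It is only a small step beyond \cite{dirr}, and its role is to show that Theorem~\ref{THM_main} implies Theorem~\ref{THM_BCC}.

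For unbounded control operators, the closest result we know is \cite[Theorem 1]{bcc20}, which also extends to Radon measure controls. It concerns linear operators in a Hilbert space. It requires, among other things, that $D(A)\subset D(B)$, that $e^{tB}$ preserve $D(A)$, and that $t\mapsto e^{tB}Ae^{-tB}$ be locally Lipschitz with values in $L(D(A),X)$. A particular equation with an unbounded potential is treated in \cite{ct2}. Assumption~\ref{ASS} imposes no relation between $A$ and the $B_j$. Some hypothesis is needed, since unbounded control operators can give local exact controllability \cite{bl}.

For nonlinear drifts, Bothe \cite{bothe} estimated the measure of noncompactness of forced trajectories when $X^*$ is uniformly convex and the semigroup is equicontinuous. That hypothesis excludes the wave and Schr\"odinger groups, and we do not make it.

The proof of Theorem~\ref{THM_BCC} uses the Dyson expansion, whose terms are not defined in our setting. We compare $\psi$ with an uncontrolled reference trajectory instead. If the control never pushes $\psi$ away from the reference, the two stay close. If it does so at some instant, we apply a resolvent of $B_j$ to the reference point, and smoothness of the norm shows that the distance drops by a fixed amount. The number of corrections is bounded in terms of the length, so the reference points stay in a compact set. Steering an auxiliary trajectory in this way is reminiscent of the extremal shift of Krasovskii and Subbotin \cite{ks}.

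\subsection{Content}

Section~\ref{SEC_facts} collects the facts we need about norms and resolvents. Section~\ref{SEC_comparison} carries out the comparison argument. Theorems~\ref{THM_main} and~\ref{THM_quant} are proved in Section~\ref{SEC_proof}, and the corollaries in Section~\ref{SEC_cor}. Section~\ref{SEC_counter} shows that Theorem~\ref{THM_main} fails if $B$ is merely closed, or if the norm is merely close to a Hilbert norm.

\section{BASIC FACTS ABOUT NORMS AND DISSIPATIVE OPERATORS}\label{SEC_facts}

\subsection{Notations}

For $Y\subset X$, $\chi(Y)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $Y$. Thus $\chi(Y)=0$ exactly when $Y$ is relatively compact. We set
\[
[x,y]=\lim_{h\downarrow0}\frac{\|x+hy\|-\|x\|}{h}.
\]
This bracket is sublinear in $y$. It satisfies $|[x,y]|\leq\|y\|$, $\|x+y\|\geq\|x\|+[x,y]$ and $[x,y-x]=[x,y]-\|x\|$.

\subsection{Smooth norms}

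\begin{definition}
The norm is \emph{uniformly differentiable along} a bounded set $E$ if, as $h\downarrow 0$,
\[
\sup_{\|x\|=1,\ v\in E}\big(\|x+hv\|+\|x-hv\|-2\big)=o(h).
\]
The space is \emph{uniformly smooth} if this holds for the closed unit ball. The norm is \emph{uniformly G\^ateaux differentiable} if it holds for every finite set.
\end{definition}

A uniformly smooth space is reflexive and has a uniformly convex dual \cite{dgz}.

\begin{lemma}\label{LEM_smooth}
Let the norm be uniformly differentiable along $E$, and let $\eta,\rho>0$. For all small enough $h>0$,
\begin{equation}\label{EQ_smooth}
\|x-hv\|\leq\|x\|-h[x,v]+\eta h/2
\end{equation}
whenever $\|x\|\geq\rho$ and $v\in E$.
\end{lemma}
\begin{proof}
By homogeneity, $\|x+hv\|+\|x-hv\|\leq2\|x\|+\eta h/2$ for all such $x,v$ when $h$ is small. Subtract $\|x+hv\|\geq\|x\|+h[x,v]$.
\end{proof}

\subsection{Mild solutions}

The following is due to Crandall, Liggett and B\'enilan; see \cite[Section 4.1]{barbu}.

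\begin{proposition}\label{PRO_benilan}
Let $A$ be $\omega$-m-dissipative, $\psi_0\in D$ and $f\in L^1([0,T],X)$. The implicit Euler approximations of $\dot\psi\in A\psi+f$, $\psi(0)=\psi_0$, converge uniformly to a continuous $D$-valued function, called the mild solution. Strong solutions are mild solutions. If $x$ is the difference of two mild solutions with forcing terms $f$ and $\tilde f$, then for $s\leq t$
\begin{equation}\label{EQ_benilan}
\|x(t)\|\leq e^{\omega(t-s)}\|x(s)\|+\int_s^te^{\omega(t-r)}[x,f-\tilde f](r)\dd r .
\end{equation}
\end{proposition}

For $f=0$ we write the solution as $S_t\psi_0$. The map $S_t$ is $e^{\omega t}$-Lipschitz, and for $z\in D$ inequality (\ref{EQ_benilan}) gives
\begin{equation}\label{EQ_crude}
\|\psi(t)-S_{t-s}z\|\leq e^{\omega(t-s)}\Big(\|\psi(s)-z\|+\int_s^t\|f\|\Big).
\end{equation}
If $A$ generates a linear $C^0$-semigroup, the mild solution is given by (\ref{EQ_Duhamel}). Indeed, the two agree for $\psi_0\in D(A)$ and $f$ of class $C^1$, and both depend continuously on $(\psi_0,f)$.

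\subsection{Resolvents}

Let $B$ be $L$-m-dissipative, with resolvents $J_\lambda$ and $Z=\overline{D(B)}$. It is standard \cite[Section 3.1]{barbu} that $J_\lambda w$ is continuous in $\lambda>0$, and that $J_\lambda z\to z$ as $\lambda\to0$ for $z\in Z$. Hence, for $w\in X$ and $z\in Z$,
\begin{equation}\label{EQ_res}
\limsup_{\lambda\to0}\|J_\lambda w-z\|\leq\|w-z\|.
\end{equation}

The next lemma is auxiliary. Its proof combines Bruck's minimality argument \cite{bruck}, the usual proof that uniformly smooth spaces have normal structure, and an idea of Reich \cite{reich}.

\begin{lemma}\label{LEM_res}
Let $X$ be uniformly smooth.
\begin{enumerate}
\item[(i)] For every $w\in X$ there is $p\in Z$ such that $\|p-z\|\leq\|w-z\|$ for all $z\in Z$.
\item[(ii)] If $C\subset X$ is compact and $hL<1$, then the set $\{J_\lambda w\mid w\in C,\ 0<\lambda\leq h\}$ is relatively compact.
\end{enumerate}
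\end{lemma}
\begin{proof}
(i) Let $\mathcal K(w)$ be the set of $y\in X$ with $\|y-z\|\leq\|w-z\|$ for all $z\in Z$. It is weakly compact and contains $w$, and $y\in\mathcal K(w)$ implies $\mathcal K(y)\subset\mathcal K(w)$. By Zorn's lemma there is $w'\in\mathcal K(w)$ with $\mathcal K(w')$ minimal. Then $\|y-z\|=\|w'-z\|$ for all $y\in\mathcal K(w')$ and $z\in Z$.

Choose $\lambda_n\to0$ such that $y_n=J_{\lambda_n}w'$ converges weakly to some $y$. By (\ref{EQ_res}) and weak lower semicontinuity, $y\in\mathcal K(w')$, and therefore $\|y_n-z\|\to\|y-z\|$ for every $z\in Z$. Put $e_n=y_n-y$. Taking $z=y_k$ gives $\lim_n\|e_n-e_k\|=\|e_k\|$.

Let $\varphi_n$ be unit functionals with $\varphi_n(e_n)=\|e_n\|$. After extraction, $\|e_n\|\to d$ and $(\varphi_n)$ converges weakly. Let $n\to\infty$ and then $k\to\infty$. Both $\varphi_k(e_n)$ and $\varphi_n(e_k)$ tend to $0$, so
\begin{gather*}
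(\varphi_n-\varphi_k)(e_n-e_k)\to2d,\qquad\|e_n-e_k\|\to d,\\
(\varphi_n+\varphi_k)(e_n)\to d .
\end{gather*}
If $d>0$, then $\|\varphi_n-\varphi_k\|\to2$ while $\|\varphi_n+\varphi_k\|$ stays away from $0$. This contradicts the uniform convexity of $X^*$. So $d=0$ and $y\in Z$, and we take $p=y$.

(ii) The resolvents involved are equi-Lipschitz and continuous in $\lambda$. So it suffices to show that $Y=\{y_n\}$ is relatively compact when $y_n=J_{\lambda_n}w$ and $\lambda_n\to0$. This set is bounded by (\ref{EQ_res}). Suppose $r=\chi(Y)>0$. Let $h'$ be given by Lemma~\ref{LEM_smooth} for $\rho=r/2$, $\eta=r/4$ and $E=\{w-z\mid\dist(z,Y)\leq2r\}$.

Let $0<\varepsilon<r$. By (i), there is a finite $F\subset D(B)$ with $\dist(y_n,F)\leq r+\varepsilon$ for all $n$. Take $z\in F$, $b\in Bz$ and $x=y_n-z$. Since $(y_n-w)/\lambda_n\in By_n$, the Lipschitz bound on $J_\mu$ gives, as $\mu\to0$,
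\[
-L\|x\|\leq[x,(w-y_n)/\lambda_n+b].
\]
Hence $[x,w-z]\geq(1-\lambda_nL)\|x\|-\lambda_n\|b\|$. Now let $n$ be large and let $z\in F$ be closest to $y_n$. Either $\|x\|<r/2$, or $[x,w-z]\geq r/4$, in which case (\ref{EQ_smooth}) gives
\[
\|y_n-z-h'(w-z)\|\leq r+\varepsilon-h'r/8 .
\]
Thus $r\leq\max\{r/2,\ r+\varepsilon-h'r/8\}$, which is false for small $\varepsilon$.
\end{proof}

We also use the following theorem of Reich.

\begin{proposition}[\cite{reich}]\label{PRO_reich}
If $X$ is uniformly smooth and $B$ is m-dissipative with $0$ in its range, then $J_\lambda w$ converges in norm as $\lambda\to\infty$, for every $w\in X$.
\end{proposition}

\section{COMPARISON WITH UNCONTROLLED TRAJECTORIES}\label{SEC_comparison}

Assumption~\ref{ASS} is in force throughout this section. Split the indices into a set $\mathcal D$, for which the $B_j$ are $L$-m-dissipative with a common $L$, and the remaining ones, for which they are locally Lipschitz. In case (b), $\mathcal D$ is empty.

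Fix bounded sets $Y\subset D$ and $G\subset X$, and bounds $T,K,\Lambda$. Let $\mathcal T$ be a family of mild solutions starting in $Y$, with duration at most $T$, length at most $\Lambda$ and $\|u\|_{L^1}\leq K$. Suppose that $B_j\psi(r)\in G$ for all $j\notin\mathcal D$, all $\psi\in\mathcal T$ and all $r$. The bounds are finite, except that $T=\infty$ and $K=\infty$ are allowed in the situations described in Theorem~\ref{THM_quant}, where $\mathcal D$ contains all indices and $G=\emptyset$. Put $\theta=1$ if $K<\infty$ and $\theta=0$ otherwise.

We use two operations on compact sets. First, if $C\subset D$ is compact, then so is the closure $\widehat C$ of $\{S_tz\mid z\in C,\ 0\leq t\leq T\}$. Second, if $C\subset X$ is relatively compact and $\varepsilon>0$, there is a finite $F\subset D$ with
\begin{equation}\label{EQ_retract}
\dist(y,F)\leq\dist(y,C)+\varepsilon\quad\text{for all }y\in D.
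\end{equation}
In case (b), take a finite $\varepsilon$-net of $C$. In case (a), apply Lemma~\ref{LEM_res}(i), for the operator $A$, to the points of such a net.

\subsection{Correcting the reference point}

Fix $\eta>0$ and $R>\chi(Y)$. To each solution in $\mathcal T$ we attach the integrable functions $\ell=L\sum_{j\in\mathcal D}u_j$ and
\[
a=\eta\sum_{j\in\mathcal D}u_j(\theta+\|b_j\|)+(\chi(G)+2\eta)\sum_{j\notin\mathcal D}u_j .
\]

\begin{lemma}\label{LEM_correct}
There is $\gamma>0$ with the following property. Every compact $C\subset D$ is contained in a compact $C^\sharp\subset D$ such that, for every $\psi\in\mathcal T$, almost every $r$ and every $z\in C$, the vector $x=\psi(r)-z$ satisfies
\begin{equation}\label{EQ_alt1}
[x,f(r)]\leq\ell(r)\|x\|+a(r)
\end{equation}
or
\begin{equation}\label{EQ_alt2}
\dist(\psi(r),C^\sharp)\leq\max\{\|x\|,R\}-\gamma .
\end{equation}
\end{lemma}
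\begin{proof}
Choose a finite set $E$ such that each point of $G$ is within $\chi(G)+\eta$ of $E$. Choose $h>0$ with $hL<1$ such that (\ref{EQ_smooth}) holds with $\rho=R/2$ for $v\in E$, and also for $\|v\|\leq1$ if $\mathcal D\neq\emptyset$. Set $\gamma=\min\{R/2,\eta h/4\}$. These choices do not depend on $C$.

Let $J^j_\lambda$ be the resolvents of $B_j$. Let $C_1$ consist of $C+hE$ and of the points $J^j_\lambda z$ with $j\in\mathcal D$, $z\in C$, $\lambda>0$ and $\theta\lambda\leq h$. It is relatively compact by Lemma~\ref{LEM_res}(ii), together with Proposition~\ref{PRO_reich} when $\theta=0$. Let $F$ be given by (\ref{EQ_retract}) for $C_1$ and $\varepsilon=\eta h/4$, and put $C^\sharp=C\cup F$.

Take $r$ at which the inclusions of Definition~\ref{DEF_mild} hold. If $\|x\|<R/2$, then (\ref{EQ_alt2}) holds. So assume that $\|x\|\geq R/2$ and that (\ref{EQ_alt1}) fails. It is enough to prove
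\begin{equation}\label{EQ_gain}
\dist(\psi(r),C_1)\leq\|x\|-\eta h/2 .
\end{equation}
By sublinearity of the bracket, there is $j$ with $u_j(r)>0$ such that $b=b_j(r)$ falls in one of two cases.

\emph{Case 1: $j\notin\mathcal D$ and $[x,b]>\chi(G)+2\eta$.} Some $v\in E$ then satisfies $[x,v]>\eta$. By (\ref{EQ_smooth}), the point $z+hv$ gives (\ref{EQ_gain}).

\emph{Case 2: $j\in\mathcal D$ and $[x,b]>L\|x\|+\eta(\theta+\|b\|)$.} Then $b\neq0$. Put $\lambda=h/(\theta+\|b\|)$, so that $\theta\lambda\leq h$, $\lambda L<1$ and $\|\lambda b\|\leq h$. Since $b\in B_j\psi(r)$, we have $\psi(r)=J^j_\lambda(\psi(r)-\lambda b)$. The Lipschitz bound on $J_\lambda^j$ and (\ref{EQ_smooth}) give
\begin{align*}
(1-\lambda L)\|\psi(r)-J^j_\lambda z\|&\leq\|x-\lambda b\|\\
&\leq\|x\|-\lambda[x,b]+\eta h/2\\
&\leq(1-\lambda L)\|x\|-\eta h/2 .
\end{align*}
Dividing by $1-\lambda L\in(0,1]$ yields (\ref{EQ_gain}).
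\end{proof}

Case 2 does not require $z\in D(B_j)$, and the gain does not depend on $\|b\|$. This is why no compatibility between $A$ and $B_j$ is needed.

\subsection{A compactness estimate}

\begin{proposition}\label{PRO_estimate}
The set $\mathcal E$ of end points of the solutions in $\mathcal T$ satisfies
\[
\chi(\mathcal E)\leq e^{\omega T+LK}\big(\chi(Y)+K\chi(G)\big).
\]
\end{proposition}
\begin{proof}
Let $\delta=\gamma e^{-\omega T}$. For compact $C\subset D$, put $C''=(\widehat C)^\sharp$ and $C'=\widehat{C''}$. Suppose that $\psi\in\mathcal T$, that $\int_s^t\|f\|\leq\delta$, and that $\dist(\psi(s),C)\leq d$ for some $d\geq R$. We claim that
\begin{equation}\label{EQ_step}
\dist(\psi(t),C')\leq e^{\omega(t-s)+\int_s^t\ell}\Big(d+\int_s^ta\Big).
\end{equation}
Pick $z\in C$ with $\|\psi(s)-z\|\leq d$, and let $x(r)=\psi(r)-S_{r-s}z$. We apply Lemma~\ref{LEM_correct} to $\widehat C$ and to the points $S_{r-s}z$.

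If (\ref{EQ_alt1}) holds for almost every $r\in[s,t]$, then (\ref{EQ_benilan}) and Gronwall's lemma bound $\|x(t)\|$ by the right side of (\ref{EQ_step}). Since $S_{t-s}z\in C'$, the claim follows.

Otherwise (\ref{EQ_alt2}) holds at some $r\in[s,t]$. Bounding $\|x(r)\|$ by (\ref{EQ_crude}) and using $d\geq R$, we find $z'\in C''$ with
\[
\|\psi(r)-z'\|\leq e^{\omega(r-s)}\Big(d+\int_s^r\|f\|\Big)-\gamma .
\]
Applying (\ref{EQ_crude}) on $[r,t]$ gives
\[
\|\psi(t)-S_{t-r}z'\|\leq e^{\omega(t-s)}(d+\delta)-\gamma\leq e^{\omega(t-s)}d .
\]
Since $S_{t-r}z'\in C'$, the claim follows again.

By (\ref{EQ_retract}), there is a finite $C_0\subset D$ within distance $R$ of every point of $Y$. Define $C_{i+1}=C_i'$, and fix an integer $N>\Lambda/\delta$. The time interval $[0,t]$ of any $\psi\in\mathcal T$ splits into $N$ intervals on each of which $\int\|f\|\leq\delta$. The subdivision depends on $\psi$, but the sets $C_i$ do not. Using (\ref{EQ_step}) $N$ times, we get
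\[
\dist(\psi(t),C_N)\leq e^{\omega T+LK}\Big(R+\int_0^ta\Big).
\]
The set $C_N$ is compact, and $\int_0^ta\leq K\chi(G)+\eta(\Lambda+2\theta K)$. Let $\eta\to0$ and $R\to\chi(Y)$.
\end{proof}

\section{PROOF OF THEOREMS \ref{THM_main} AND \ref{THM_quant}}\label{SEC_proof}

Theorem~\ref{THM_quant} is Proposition~\ref{PRO_estimate} with all indices in $\mathcal D$ and $G=\emptyset$.

We turn to Theorem~\ref{THM_main}. For $k\geq1$, let $Q_k$ be the set of $z\in X$ with $\|z\|\leq k$ such that each $B_j$, $j\notin\mathcal D$, is $k$-Lipschitz and bounded by $k$ on the open ball of center $z$ and radius $1/k$. These sets increase with $k$, and every point has a neighborhood inside one of them. Hence every compact set lies in some $Q_k$. Moreover,
\begin{equation}\label{EQ_chiB}
\chi(B_j(Z))\leq2k^2\chi(Z)\quad\text{for }Z\subset Q_k,\ j\notin\mathcal D .
\end{equation}
Indeed, if $\chi(Z)<r<1/(2k)$, finitely many balls of radius $2r$ centered in $Z$ cover $Z$, and their images lie in balls of radius $2kr$. If $\chi(Z)\geq1/(2k)$, use the bound $\|B_jz\|\leq k$.

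Let $\mathcal T_k$ be the family of mild solutions with values in $Q_k$ whose duration, length and $\|u\|_{L^1}$ are at most $k$. Every mild solution with an $L^1$ control belongs to some $\mathcal T_k$. So it suffices to show that the members of $\mathcal T_k$ starting at $\psi_0$ end in a relatively compact set.

Choose $\kappa>0$ with $2k^2\kappa\,e^{\omega k+L\kappa}\leq1/2$. For bounded $Y\subset D$, let $\Gamma(Y)\subset Q_k$ be the set of end points of the members of $\mathcal T_k$ that start in $Y$ and satisfy $\|u\|_{L^1}\leq\kappa$. Such solutions take all their values in $\Gamma(Y)$. Apply Proposition~\ref{PRO_estimate} to them, with $G=\bigcup_{j\notin\mathcal D}B_j(\Gamma(Y))$. By (\ref{EQ_chiB}),
\[
\chi(\Gamma(Y))\leq e^{\omega k+L\kappa}\chi(Y)+\tfrac12\chi(\Gamma(Y)).
\]
As $\Gamma(Y)$ is bounded, it is relatively compact whenever $Y$ is.

Finally, fix an integer $N\geq k/\kappa$. Each member of $\mathcal T_k$ splits into $N$ consecutive pieces with $\|u\|_{L^1}\leq\kappa$. If it starts at $\psi_0$, it therefore ends in the relatively compact set $\Gamma^N(\{\psi_0\})$. This proves Theorem~\ref{THM_main}.

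\section{CONSEQUENCES}\label{SEC_cor}

\subsection{Proof of Corollary \ref{COR_Hilbert}}

The operators $\pm B_j$ are dissipative. By Zorn's lemma and Minty's theorem \cite[Chapter 2]{barbu}, they have m-dissipative extensions, possibly multivalued, whose ranges contain $0$. The solutions in the statement are mild solutions for these $2m$ extensions, with controls $u_j^{\pm}$. Their values lie in $\bigcup_k\mathcal A^{k,\infty,k}(\{\psi_0\})$, and each of these sets is relatively compact by Theorem~\ref{THM_quant}.

If in addition $A$ is skew-adjoint with an orthonormal basis of eigenvectors, its orbits are relatively compact and we may take $T=\infty$. A bound on the length alone then confines the state to a compact set for all time.

\subsection{Proof of Corollary \ref{COR_Banach}}

We adapt the classical dual construction of smooth norms on separable spaces \cite[Chapter II]{dgz}.

\begin{lemma}\label{LEM_renorm}
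If $X$ is separable and $A$ generates a linear $C^0$-semigroup, then $A$ is quasi-m-dissipative for some equivalent uniformly G\^ateaux differentiable norm.
\end{lemma}
\begin{proof}
After passing to the norm $\sup_te^{-\alpha t}\|e^{tA}x\|$ with $\alpha$ large, we may assume $\|e^{tA}\|\leq e^{\alpha t}$. Let $\omega=\alpha+1$ and let $(x_k)_{k\geq1}$ be dense in the unit ball. For $\varphi\in X^*$, set
\[
q(\varphi)^2=\sum_k2^{-k}\int_0^\infty e^{-2\omega t}\varphi(e^{tA}x_k)^2\dd t\leq\|\varphi\|^2
\]
and $N(\varphi)^2=\|\varphi\|^2+q(\varphi)^2$. Then $|x|=\sup\{\varphi(x)\mid N(\varphi)\leq1\}$ is an equivalent norm. Since $N(\varphi\circ e^{sA})\leq e^{\omega s}N(\varphi)$, we have $|e^{sA}x|\leq e^{\omega s}|x|$, so $A$ is $\omega$-m-dissipative for this norm.

Let $v\in X$, $|y_n|=1$ and $h_n\downarrow0$. Choose $\varphi_n^\pm$ with $N(\varphi_n^\pm)\leq1$ and $\varphi_n^\pm(y_n\pm h_nv)\geq|y_n\pm h_nv|-h_n^2$. With $\xi_n=\varphi_n^+-\varphi_n^-$,
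\[
|y_n+h_nv|+|y_n-h_nv|-2\leq h_n\xi_n(v)+2h_n^2 .
\]
It remains to see that $\xi_n(v)\to0$. As $\varphi_n^\pm(y_n)\to1$, we have $N(\varphi_n^++\varphi_n^-)\to2$. The parallelogram law for $q$ gives
\[
q(\xi_n)^2\leq4-N(\varphi_n^++\varphi_n^-)^2\to0 .
\]
For each $k$, the functions $t\mapsto\xi_n(e^{tA}x_k)$ are equicontinuous, so $\xi_n(x_k)\to0$. By density, $\xi_n(v)\to0$.
\end{proof}

In the setting of Corollary~\ref{COR_Banach}, start from $\psi_0$, repeatedly apply the maps $e^{tA}$ and $B_j$, and take closed linear spans. This produces a separable closed subspace $X_0\ni\psi_0$ that is invariant under all these maps.

Solutions cannot leave $X_0$. Indeed, if $\psi(t_0)\in X_0$, then $\dist(B_j\psi(r),X_0)\leq c\dist(\psi(r),X_0)$ for $r$ close to $t_0$. Formula (\ref{EQ_Duhamel}) and Gronwall's lemma then give $\dist(\psi(r),X_0)=0$ for $r$ slightly larger than $t_0$.

We renorm $X_0$ by Lemma~\ref{LEM_renorm} and apply case (b) of Theorem~\ref{THM_main} to the maps $\pm B_j$. This proves Corollary~\ref{COR_Banach}.

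\subsection{Rough initial data}

Propagators are often built on regular data and extended by continuity, as in \cite{bcc20}. The obstruction passes to such extensions.

\begin{corollary}\label{COR_rough}
In the setting of Theorem~\ref{THM_quant}, let $\Upsilon^u_t:D\to D$ be maps indexed by times $t$ and $L^1$ controls $u$. Assume that, for all finite $T,K$, the maps with $t\leq T$ and $\|u\|_{L^1}\leq K$ have a common Lipschitz constant $c$. Assume also that, for each $z$ in a dense subset of $D$, they send $z$ into $\mathcal A^{T,K,\Lambda}(\{z\})$ for some finite $\Lambda=\Lambda(z,T,K)$. Then, for every $\psi_0\in D$, the points $\Upsilon^u_t\psi_0$ lie in a countable union of compact sets.
\end{corollary}
\begin{proof}
For fixed $T,K$, these points are within $c\|\psi_0-z\|$ of a set that is relatively compact by Theorem~\ref{THM_quant}. Let $z\to\psi_0$.
\end{proof}

\section{TWO COUNTEREXAMPLES}\label{SEC_counter}

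\subsection{A closed control operator}

\begin{proposition}
There are a Hilbert space, a skew-adjoint $A$, a closed densely defined linear $B$ and a point $\psi_0$ such that $\mathcal A(\psi_0)$ is not contained in a countable union of compact sets.
\end{proposition}
\begin{proof}
Let $X=L^2(\mathbf R)\times\ell^2$ and $e^{tA}(g,y)=(g(\cdot-t),y)$. Let $\phi_n$ be translated and dilated copies of one nonzero smooth bump with values in $[0,1]$, having disjoint supports in $(0,1)$. Define $B(g,y)=(0,(\int g\phi_n')_n)$ on its maximal domain. This operator is closed, and it is densely defined because the $\phi_n'$ are orthogonal.

Start from $\psi_0=(\mathbf 1_{(-1,0)},0)$. For $t\in[0,1]$ the first component is $\mathbf 1_{(t-1,t)}$, so $B\psi(t)=(0,(\phi_n(t))_n)$ has norm at most $1$. Every $L^1$ control thus gives a mild solution, with second component $(\int u\phi_n)_n$ at time $1$. Taking $u=\sum_nc_n\phi_n/\|\phi_n\|_{L^2}^2$, we reach every $c$ in the positive cone of $\ell^1$.

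Suppose that countably many compact subsets of $\ell^2$ cover this cone. By Baire's theorem in the cone, one of them contains $c+\varepsilon e_n$ for some $c$, some $\varepsilon>0$ and all the basis vectors $e_n$. This is impossible.
\end{proof}

\subsection{An almost Hilbertian norm}

\begin{proposition}
Let $0<\varepsilon\leq1$, and give $X=\mathbf R\times\ell^2$ the norm
\[
\|(s,z)\|=\varepsilon|s|+(s^2+|z|^2)^{1/2}.
\]
There is an m-dissipative $A$ such that, for the constant control operators $\pm(1,0)$, the set $\mathcal A(0)$ contains the open set $(-1,1)\times\ell^2$.
\end{proposition}
\begin{proof}
Let $(v_n)_{n\geq0}$ be dense in the unit sphere of $\ell^2$. Let $F:\mathbf R\to\ell^2$ vanish on $(-\infty,0]$, satisfy $F(2^n)=\varepsilon2^nv_n/3$ for $n\geq0$, and be affine between these points. It is $\varepsilon$-Lipschitz. With $g(s)=s/(1-s^2)$, define
\[
A(s,z)=\big(-g(s),F(g(s))\big),\qquad|s|<1 .
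\]
If two points differ by $(\sigma,\zeta)$, their images differ by $(-\xi,\Phi)$ with $\sigma\xi\geq0$ and $|\Phi|\leq\varepsilon|\xi|$. Hence
\[
\|(\sigma+\lambda\xi,\zeta-\lambda\Phi)\|\geq\|(\sigma,\zeta)\|+\lambda(\varepsilon|\xi|-|\Phi|)\geq\|(\sigma,\zeta)\|.
\]
Since $s\mapsto s+\lambda g(s)$ is onto $\mathbf R$, the operator $A$ is m-dissipative. Any absolutely continuous $s(\cdot)$ with $|s|<1$ almost everywhere and $g(s)\in L^1$ gives a strong solution, with $\dot z=F(g(s))$ and signed control $\dot s+g(s)\in L^1$.

We first steer $0$ to $(1,z^*)$, for arbitrary $z^*\in\ell^2$. Stage $k\geq1$ starts from a state $(s_k,z_k)$ with $0\leq s_k<1$ and error $w_k=z^*-z_k$. Pick $n\geq k$ with $2^n>g(s_k)$ and $|w_k-|w_k|v_n|\leq2^{-k}$. Raise $s$ affinely to $g^{-1}(2^n)$ in time $2^{-k-n}$, then hold it there for the time $3|w_k|/(\varepsilon2^n)$. We obtain $|w_{k+1}|\leq2^{1-k}$. The duration of the stage and its contribution to $\int g(s)$ are both at most $2^{-k}+3|w_k|/\varepsilon$. These bounds are summable and $s$ increases to $1$, so $(1,z^*)$ is reached in finite time with an $L^1$ control.

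From there, $s(t)=1-\sqrt t$ leads to any prescribed value in $(-1,1)$, with $g(s)$ integrable. This shifts $z$ by a vector that does not depend on $z^*$, and the claim follows.
\end{proof}

\end{document}
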